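\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Online multiple testing with random audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientist runs an open-ended sequence of experiments, and she decides how long each one lasts. She wants to control the false discovery rate (FDR) without assuming anything about the dependence between experiments. Methods with this guarantee, such as e-LOND, demand more and more evidence per discovery as time passes. LORD and SAFFRON, which rely on independence, do not. We show that this gap can be closed. Our algorithm, a-LOND, takes the discoveries proposed by any testing rule, prolongs a random subset of the corresponding experiments, and controls the FDR at every time under arbitrary dependence. We prove that every long-run trade-off between samples and true discoveries that is attainable with independent experiments and a known prior can be approached by a procedure that is valid under arbitrary dependence. We also determine the price that remains. For simple hypotheses, sustaining positive power through $T$ experiments takes $\Theta(\log T\log\log T)$ samples in total beyond a fixed budget per experiment. Deterministic procedures need order $T\log\log T$ samples, and we find the exact constant.
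\end{abstract}

\tableofcontents

\section{Introduction}

Experiments are seldom planned all at once. A laboratory or an A/B testing platform starts one whenever a question comes up, and reports on it before knowing how many more will follow. Online multiple testing models this by a stream of null hypotheses $H_1,H_2,\dots$, of which those indexed by $\cH_0\subseteq\mathbb N$ are true. Decisions are final, so the discovery sets $\emptyset=\cR_0\subseteq\cR_1\subseteq\cdots$ are nested. Write $R_t:=|\cR_t|$. The \emph{false discovery proportion} and the \emph{false discovery rate} are
\[
\FDP(\cR_t):=\frac{|\cR_t\cap\cH_0|}{R_t\vee1},\qquad \FDR(\cR_t):=\E[\FDP(\cR_t)].
\]
For a given $\alpha\in(0,1)$, the guarantee we seek is
\begin{equation}\label{eq:fdr}
\FDR(\cR_t)\le\alpha\quad\text{for all }t\in\mathbb N.
\end{equation}

Experiments often share subjects, controls or calendar time, so one would like \eqref{eq:fdr} to hold under \emph{arbitrary dependence}. Xu and Ramdas \cite{XR} achieved this with the e-LOND algorithm. Its level at time $t$ is at most $\alpha t\gamma_t$ for a summable sequence $(\gamma_t)$. If that sequence is nonincreasing, the levels tend to zero however many discoveries are made. LORD \cite{JM,RYWJ} and SAFFRON \cite{SAFFRON} avoid this decay, but their guarantees restrict the dependence. Xu and Ramdas end their paper by asking for extensions to these two families. Behind that request lies a more basic question: \emph{how much must a scientist give up in order to assume nothing about dependence?}

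We answer it in the doubly sequential framework that motivates e-LOND, in which the samples within each experiment also arrive one at a time. To first order, she gives up nothing.

\paragraph{Certifying vs.\ auditing.} The e-LOND algorithm certifies every discovery with a large e-value. For FDR control, it is enough that most discoveries \emph{would have been} certified had their experiments continued. This can be checked on a random subset. The coins that choose the subset belong to the scientist, so they remain independent after we condition on all the data. Methods designed for independent tests can therefore be applied to the coins, whatever the dependence in the data.

\paragraph{Our contributions.} There are three main results.
\begin{enumerate}
\item \emph{Any testing rule can be made valid under arbitrary dependence.} The a-LOND algorithm audits the discoveries proposed by an arbitrary rule and satisfies \eqref{eq:fdr} (Theorem~\ref{thm:valid}). A capped version also controls $\E[\sup_t\FDP(\cR_t)]$ (Theorem~\ref{thm:capped}). Applied to LORD or SAFFRON in a setting where their assumptions hold, it audits or removes only polylogarithmically many of their discoveries (Corollary~\ref{cor:lord}).

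\item \emph{Dependence has no first-order price.} Consider an oracle that knows the experiments are independent, knows the prior on their parameters, and controls the FDR in that model alone. A procedure that is valid under arbitrary dependence can come arbitrarily close to both its sampling cost and its rate of true discoveries (Theorem~\ref{thm:free}).

\item \emph{Optimal rates, and the need for randomization.} For simple hypotheses, the optimal total number of samples beyond a fixed budget per experiment is $\Theta(\log T\log\log T)$, and a-LOND attains it. For deterministic procedures, the optimal cost is $(1-\alpha)I^{-1}\log\log T$ samples \emph{per true discovery}, where $I$ is the Kullback--Leibler information in one sample (Theorem~\ref{thm:rates}). The lower bounds cover all procedures, whether or not they use e-values.
\end{enumerate}

\paragraph{Outline.} Section~\ref{sec:model} sets up the model and Section~\ref{sec:alond} introduces a-LOND. Section~\ref{sec:price} determines the price of dependence, and Section~\ref{sec:fcr} treats confidence intervals. Related work is in Section~\ref{sec:related} and the longer proofs are in Section~\ref{sec:proofs}. Appendix~\ref{sec:marginals} gives lower bounds for the case where all marginal laws are correctly specified.

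\section{Doubly sequential inference}\label{sec:model}

Hypothesis $H_t$ is a statement about the law of a data stream $X_t=(X_t^1,X_t^2,\dots)$. A \emph{procedure} visits the streams in order. It reads a finite number $N_t$ of samples from stream $t$, choosing when to stop from everything it has read so far, and then decides whether to reject $H_t$. It is not given a horizon. A \emph{randomized} procedure may also use a seed that is independent of the data.

We call a procedure \emph{robust} if \eqref{eq:fdr} holds for every set $\cH_0$ and every joint law of the streams under which each $X_t$ with $t\in\cH_0$, taken by itself, satisfies $H_t$. As in \cite{XR}, nothing is assumed about the other streams or about the dependence between streams.

Each hypothesis has an \emph{e-process} $(M_t^n)_{n\ge0}$, computed from its own stream, with $M_t^0=1$. The only property we need is Ville's inequality: $\Prob(\sup_nM_t^n\ge x)\le1/x$ for $t\in\cH_0$. We fix a \emph{deadline} $\tau_t$, which is a bounded stopping time of stream $t$, and set
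\begin{equation}\label{eq:evalue}
E_t:=h\Big(\max_{n\le\tau_t}M_t^n\Big),\qquad h(x):=\frac{2x}{(2+\log x)^2}.
\end{equation}
The function $h$ is an adjuster in the sense of \cite{Dawid}: it increases on $[1,\infty)$ and $\int_1^\infty h(x)x^{-2}dx=1$. Hence $E_t$ is an \emph{e-value}, meaning that $\E[E_t]\le1$ for $t\in\cH_0$.

The scientist rarely needs to observe $E_t$. To learn whether $E_t\ge y$, she samples until $M_t^n\ge h^{-1}(y)$ or the deadline arrives. Since $E_t$ is defined without reference to $y$, the threshold may depend on other streams in any way. Adjusters are used for a similar purpose in \cite{Carefree}.

\section{a-LOND: FDR control via audits}\label{sec:alond}

Throughout, $(\gamma_t)$ is a positive nonincreasing sequence with $\sum_t\gamma_t\le1$. For the statements about cost we also assume
\begin{equation}\label{eq:gamma}
t\gamma_t=(\log t)^{-1+o(1)}.
\end{equation}
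One choice is $\gamma_t\propto1/(s\log s\,(\log\log s)^2)$ with $s=t+15$.

\subsection{Prior work: e-LOND and alpha-investing}

The e-LOND algorithm rejects $H_t$ when $E_t\ge1/(\alpha\gamma_t(R_{t-1}+1))$.

\begin{fact}[Theorem 1 of \cite{XR}]
For arbitrarily dependent e-values, e-LOND satisfies \eqref{eq:fdr}.
\end{fact}

Alpha-investing \cite{FS} works differently. It keeps a wealth that grows with each discovery and falls by $a/(1-a)$ whenever a test at level $a$ does not reject. Its levels need not decay, but its guarantee requires each test to be valid conditionally on the past. We will use e-LOND for the data and alpha-investing for the coins.

\subsection{The a-LOND algorithm}

A \emph{screen} is any rule that reads some initial samples of each stream and outputs $S_t\in\{0,1\}$. If $S_t=1$ we say that $H_t$ is \emph{nominated}, and we write $\cS_t:=\{i\le t:S_i=1\}$. The screen needs no validity guarantee. It could be LORD run on its own past nominations, or a Bayes rule for a doubtful prior. We ask only that it ignore the audits. Formally, the coins $(U_t)$ are i.i.d.\ uniform on $[0,1]$ and independent of $(S_t,E_t)_{t\in\mathbb N}$.

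Fix $\alpha_1,\alpha_2\in(0,1)$ and start with wealth $w_0=0$. At time $t$, an \emph{audit rule} chooses a \emph{stake} $b_t\in[0,w_{t-1}]$ from the past, sets
\[
\alpha_t^*:=\alpha_2\gamma_t(R_{t-1}+1),
\]
and proceeds as follows.
\begin{enumerate}
\item If $S_t=0$, do not reject $H_t$.
\item If $S_t=1$ and $U_t>1/(1+b_t)$, reject $H_t$ with no further sampling.
\item If $S_t=1$ and $U_t\le1/(1+b_t)$, \emph{audit} $H_t$: continue the experiment, and reject if and only if $E_t\ge1/\alpha_t^*$. An audit that does not reject is said to \emph{fail}.
\item Set $w_t:=w_{t-1}+\alpha_1\ind{H_t\text{ is rejected}}-b_t\ind{\text{an audit of }H_t\text{ fails}}$.
\end{enumerate}
The \emph{a-LOND algorithm} (audited LOND) is the audit rule with $b_t:=\eta w_{t-1}$ for a fixed $\eta\in(0,1)$. Our first main result is its validity.

\begin{theorem}\label{thm:valid}
For every screen, and under arbitrary dependence among the nominations and e-values $(S_t,E_t)_{t\in\mathbb N}$, a-LOND satisfies $\FDR(\cR_t)\le\alpha_1+\alpha_2$ for all $t\in\mathbb N$.
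\end{theorem}

The proof starts from a decomposition that holds for every audit rule. Define
\begin{gather*}
A_t:=\ind{U_t\le1/(1+b_t)},\qquad Y_t:=S_t\ind{E_t<1/\alpha_t^*},\\
V_t:=\sum_{i\le t}Y_i(1-A_i),\qquad \widehat V_t:=\sum_{i\le t}Y_iA_ib_i.
\end{gather*}
Here $V_t$ counts the discoveries that would have failed an audit, and it is not observed. Its observable counterpart $\widehat V_t$ is the total stake lost, so
\begin{equation}\label{eq:budget}
\widehat V_t=\alpha_1R_t-w_t\le\alpha_1R_t.
\end{equation}
A discovery $i\le t$ with $Y_i=0$ has $\alpha_i^*E_i\ge1$ and $R_t\ge R_{i-1}+1$. As in the analysis of e-LOND, this gives $1/R_t\le\alpha_2\gamma_iE_i$. Therefore
\begin{equation}\label{eq:split}
\FDP(\cR_t)\le\frac{V_t}{R_t\vee1}+\alpha_2\sum_{i\in\cH_0}\gamma_iE_i.
\end{equation}
The last term does not depend on $t$ and has mean at most $\alpha_2$. What remains is to compare $V_t$ with $\widehat V_t$, which involves only the coins. We do so in Section~\ref{sec:pf-valid}.

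A poor screen keeps the wealth low and is audited often. A good screen is audited only logarithmically often. Let $\cF_t:=\sigma(S_i,E_i,U_i:i\le t)$.

\begin{proposition}\label{prop:audits}
Suppose that $v<\alpha_1$ and $\E[Y_t\mid\cF_{t-1}]\le v\,\E[S_t\mid\cF_{t-1}]$ for all $t$. Choose $\eta$ so that $g:=\log(1+\eta\alpha_1)+v\log(1-\eta)>0$, as holds for all small $\eta$. Then the number of audits made by a-LOND satisfies
\[
\E\Big[\sum_{t\le T}S_tA_t\Big]\le\frac{\log(1+\eta\alpha_1T)}{(1-v)g}\quad\text{for all }T\in\mathbb N.
\]
\end{proposition}

The proof is in Section~\ref{sec:pf-audits}. For $\alpha_1=0.09$, $v=0.05$ and $\eta=0.4$, the bound is about $1{,}124$ audits among a million hypotheses. Every nomination that is not audited becomes a discovery.

\begin{remark}[Overlapping experiments]
Theorem~\ref{thm:valid} also holds if audits report after delays that are independent of the coins, jointly with the data. Here $\cR_t$ denotes the eventual discoveries among the first $t$ hypotheses. At each time, recompute the wealth and the discovery count from the start, treating each pending audit as a failure that multiplies the wealth by $1-\eta$. Both quantities are nondecreasing in the set of known discoveries, so they are at most their values under full information. This preserves \eqref{eq:split}, the inequality $\widehat V_t\le\alpha_1R_t$, and the monotonicity used in Section~\ref{sec:pf-valid}. Our cost bounds are for the case without delays.
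\end{remark}

\subsection{Uniform control through capping}

Slightly smaller stakes give a stronger guarantee. For $\varepsilon>0$, let $\bar b(0):=0$ and $\bar b(r):=\lfloor\varepsilon^2\gamma_rr^2/32\rfloor$ for $r\ge1$. \emph{Capped a-LOND} is the audit rule with
\[
b_t:=w_{t-1}\wedge\bar b(R_{t-1}).
\]
Let $\bar Y_t:=S_t\ind{E_t<1/(\alpha_2\gamma_t)}$. This upper bound on $Y_t$ does not involve the coins.

\begin{theorem}\label{thm:capped}
For every screen and under arbitrary dependence, capped a-LOND has the following properties.
\begin{enumerate}
\item[(a)] $\E[\sup_t\FDP(\cR_t)]\le\alpha_1+\alpha_2+\varepsilon$.
\item[(b)] Almost surely on the event that $|\cS_t|\to\infty$ and $\limsup_t|\cS_t|^{-1}\sum_{i\le t}\bar Y_i<\alpha_1$, the number of audits up to time $t$ is $O(\log^3|\cS_t|)$.
\end{enumerate}
\end{theorem}

We defer the proof to Section~\ref{sec:pf-capped}. Part (b) makes no assumption on the dependence. On any sample path along which the screen turns out to be accurate enough, the audits leave it almost untouched.

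In particular, this applies to the standard procedures. LORD++ and SAFFRON, run at level $\alpha_0$ on p-values $(P_t)$, nominate $H_t$ when $P_t\le a_t$. Their levels $a_t\in[0,1]$ depend on earlier p-values and satisfy
\begin{equation}\label{eq:saffron}
\sum_{i\le t}a_i\frac{\ind{P_i>\lambda}}{1-\lambda}\le\alpha_0(|\cS_t|\vee1)
\end{equation}
for a constant $\lambda\in[0,1)$, with $\lambda=0$ for LORD++ \cite{RYWJ,SAFFRON}.

\begin{corollary}\label{cor:lord}
Use LORD++ or SAFFRON at level $\alpha_0<\alpha_1$ as the screen of capped a-LOND. Then Theorem~\ref{thm:capped}(a) holds under arbitrary dependence. Suppose further that each null p-value is superuniform given the earlier p-values, and that
\begin{equation}\label{eq:summable}
\sum_{t\notin\cH_0}\Prob\big(E_t<1/(\alpha_2\gamma_t)\big)<\infty.
\end{equation}
Then, almost surely on $\{|\cS_t|\to\infty\}$, all but $O(\log^3|\cS_t|)$ of the screen's discoveries are kept with no further sampling.
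\end{corollary}

The proof is also in Section~\ref{sec:pf-capped}. Condition \eqref{eq:summable} concerns marginal laws only. For example, it holds for i.i.d.\ bounded samples whose non-null means are separated from the null, with a suitably tuned Hoeffding e-process and $\tau_t=\lceil\log^2(t+1)\rceil$.

\section{The price of arbitrary dependence}\label{sec:price}

We measure the price of robustness in a model $\Q$ where it is not needed. Under $\Q$, parameters $\theta_t$ are i.i.d.\ from a prior $\Pi$. Given the parameters, the streams are independent, and stream $t$ is i.i.d.\ from $f_{\theta_t}$. The hypothesis $H_t$ says that stream $t$ is i.i.d.\ from $f_\theta$ for some $\theta\in\Theta_0$. A procedure has \emph{yield} $p$, respectively \emph{cost} $c$, if for every $\zeta>0$,
\[
\Q\big(|\cR_T\setminus\cH_0|\ge(p-\zeta)T\big)\to1,\qquad\text{respectively}\qquad \Q\Big(\sum_{t\le T}N_t\le(c+\zeta)T\Big)\to1.
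\]

\subsection{There is no first-order price}

Suppose that the same e-process is applied to every stream, and that
\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}n^{-1}\log M_t^n>0\quad\text{almost surely under each }\theta\notin\Theta_0.
\end{equation}
No uniformity in $\theta$ is required, so effects may be arbitrarily small. The following is our second main result.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:growth}. Suppose that some procedure satisfies \eqref{eq:fdr} under $\Q$ and has cost $c<\infty$ and yield $p>0$. Then for every $\delta>0$ there is a robust procedure with cost $c+\delta$ and yield $p-\delta$. It can be taken to be capped a-LOND with $\alpha_1+\alpha_2+\varepsilon=\alpha$.
\end{theorem}

The competing procedure may know $\Pi$, may design each experiment optimally, and need not be valid under any other law. Conversely, every robust procedure is valid under $\Q$. So the attainable pairs $(c,p)$ have the same closure with and without robustness. The proof is in Section~\ref{sec:pf-free}.

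\subsection{Optimal rates, with and without randomization}

To see what price remains, we turn to simple hypotheses. Let $f_0$ and $f_1$ be mutually absolutely continuous, with $I:=\mathrm{KL}(f_1\|f_0)\in(0,\infty)$. Under $\Q$, the labels $Z_t$ are i.i.d.\ Bernoulli$(\pi)$ and stream $t$ is i.i.d.\ from $f_{Z_t}$. The null distribution is $f_0$. We assume that
\[
\omega:=1-\frac{\pi}{1-\pi}>\alpha,
\]
which for $\alpha=0.1$ allows every $\pi\le0.47$. We can now state our third main result.

\begin{theorem}\label{thm:rates}
Fix $p\in(0,\pi)$.
\begin{enumerate}
\item[(a)] Consider the constants $c$ for which some deterministic robust procedure with yield $p$ satisfies $\Q(\sum_{t\le T}N_t\le c\,T\log\log T)\to1$. Their infimum is
\[
\frac{(1-\alpha)\,p}{I}.
\]
\item[(b)] Every robust procedure with yield $p$, randomized or not, satisfies
\[
\E_\Q\Big[\sum_{t\le T}(N_t-n_0)_+\Big]=\Omega(\log T\log\log T)\quad\text{for every fixed }n_0.
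\]
For a suitable $n_0$, a-LOND with $\alpha_1+\alpha_2=\alpha$ has yield $p$ and makes this expectation $O(\log T\log\log T)$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Section~\ref{sec:pf-upper} and the lower bounds in Section~\ref{sec:pf-lower}. The theorem shows that both ingredients of an audit are necessary. Without randomization, no robust procedure has finite cost and positive yield. Without prolonging some experiments beyond every fixed length, no robust procedure has positive yield at all.

\section{Online FCR control with audits}\label{sec:fcr}

Audits also apply to online selective confidence intervals \cite{WR}. Here $S_t$ indicates that the parameter $\theta_t$ is selected. The \emph{false coverage rate} (FCR) at time $t$ is the expected fraction of the sets reported so far that miss their parameters. The e-LOND-CI algorithm of \cite{XR}, at level $\alpha_2$, reports
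\[
C_t:=\big\{\theta:E_{t,\theta}<1/\big(\alpha_2\gamma_t(|\cS_{t-1}|+1)\big)\big\},
\]
where $E_{t,\theta}$ is an e-value when $\theta_t=\theta$. Its confidence levels tend to one.

Let $C_t$ be the set that a prolonged experiment would give, and let $\widehat C_t$ be any set proposed from the initial samples. Audit each selected parameter with probability $1/(1+b_t)$, where $b_t=\eta w_{t-1}$. If an audit finds $C_t\not\subseteq\widehat C_t$, report $C_t$ and subtract $b_t$ from the wealth. In all other cases report $\widehat C_t$. Add $\alpha_1$ to the wealth after every selection.

\begin{proposition}
For any dependence, and any selections and proposals that ignore the audits, this rule has FCR at most $\alpha_1+\alpha_2$ at all times. Proposition~\ref{prop:audits} applies to it with $Y_t:=S_t\ind{C_t\not\subseteq\widehat C_t}$ and $\cF_t:=\sigma(S_i,Y_i,U_i:i\le t)$.
\end{proposition}

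\begin{proof}
A reported set misses $\theta_i$ only if $Y_i(1-A_i)=1$ or $\theta_i\notin C_i$. As in \eqref{eq:split}, the second case contributes at most $\alpha_2\sum_i\gamma_i\E[E_{i,\theta_i}]\le\alpha_2$. Conditionally on the data, $|\cS_t|$ is fixed, and $V_t$ has the same mean as $\widehat V_t\le\alpha_1|\cS_t|$. So the first case contributes at most $\alpha_1$. The proof of Proposition~\ref{prop:audits} uses only lower bounds on the increments of the wealth, and these still hold.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Online multiple testing.} The closest work is \cite{XR}, which supplies the problem and the e-value term in \eqref{eq:split}. That paper randomizes thresholds, whereas we randomize sample sizes. Fischer, Xu and Ramdas \cite{FXR} showed that e-LOND controls $\E[\sup_t\FDP(\cR_t)]$, and Xu, Fischer and Ramdas \cite{XFR} strictly improved it through closure and compound e-values. Theorem~\ref{thm:rates}(a) applies to all of these procedures when they are run without randomization. LORD-type rules are available under local dependence \cite{ZRJ}, for conditionally valid e-values \cite{eGAI,SCORE}, and with feedback on true labels under independence or local dependence \cite{Lu}. The leave-one-out step in our proof of Theorem~\ref{thm:valid} is the monotonicity argument of \cite{JM,RYWJ,SAFFRON}, applied to the coins.

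\paragraph{Sampling inspection.} Guaranteeing the quality of a stream by inspecting a random part of it is an old idea. Dodge \cite{Dodge} introduced continuous sampling plans. Wald and Wolfowitz \cite{WW} limited the long-run fraction of defective output without assuming statistical control, using an inverse probability estimate like $\widehat V_t$. Lieberman and Solomon \cite{LS} let the inspection rate fall as quality improves. Kang et al.\ \cite{Kang} sample labels to guarantee the precision of an offline selection. In these works an inspection reveals the truth. Our inspections are themselves statistical tests, with arbitrarily dependent errors and a cost that grows with their accuracy.

\paragraph{Active testing.} Xu et al.\ \cite{Active} query an expensive e-value with a probability determined by a cheap proxy. They make each statistic individually valid, so the query probability approaches one as the proxy grows. We control only the aggregate error, which lets the query probability tend to zero among the discoveries themselves.

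\section{Omitted proofs}\label{sec:proofs}

We use two classical results.

\begin{fact}[Conditional Borel--Cantelli lemma \cite{Freedman}]\label{fact:bc}
Let $(\xi_i)$ be nonnegative, uniformly bounded and adapted to $(\cG_i)$. Almost surely, either $\sum_i\xi_i$ and $\sum_i\E[\xi_i\mid\cG_{i-1}]$ are both finite, or both are infinite and the ratio of their partial sums tends to one.
\end{fact}

\begin{fact}[Chapter 3 of \cite{Gut}]\label{fact:renewal}
Let $\sigma(x)$ be the first time that a random walk with i.i.d.\ increments of mean $\mu\in(0,\infty]$ is at least $x$. Then $\E[\sigma(x)]<\infty$. If $\mu<\infty$, then $\sigma(x)/x\to1/\mu$ in $L^1$ as $x\to\infty$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{sec:pf-valid}

Condition on $(S_j,E_j)_{j\in\mathbb N}$. We first show that, for fixed $U_j$, the update of the state $(w,R)$ at time $j$ preserves the coordinatewise order. This is clear if $S_j=0$, so let $S_j=1$. The larger state has the larger stake and the larger level, and hence values of $A_j$ and $Y_j$ that are no larger. There are thus three cases.
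\begin{itemize}
\item Both states reject, and both gain $(\alpha_1,1)$.
\item Both fail an audit, and both wealths are multiplied by $1-\eta$.
\item The larger state rejects and the smaller one fails an audit.
\end{itemize}
The order is preserved in each case.

Now fix $i\le t$, and condition also on $(U_j)_{j\ne i}$. Write $\E'$ for the resulting expectation. The values $b_i$ and $Y_i$ are now fixed, and $R_t$ depends on $U_i$ only through $A_i$. Suppose that $Y_i=1$, and let $r_a$ be the value of $R_t\vee1$ when $A_i=a$. The state after time $i$ is larger when $A_i=0$, so $r_0\ge r_1$. Hence
\[
\E'\Big[\frac{Y_i(1-A_i)}{R_t\vee1}\Big]=\frac{b_i}{(1+b_i)r_0}\le\frac{b_i}{(1+b_i)r_1}=\E'\Big[\frac{Y_iA_ib_i}{R_t\vee1}\Big].
\]
If $Y_i=0$, both expectations vanish. Taking expectations, summing over $i$ and using \eqref{eq:budget}, we obtain
\[
\E\Big[\frac{V_t}{R_t\vee1}\Big]\le\E\Big[\frac{\widehat V_t}{R_t\vee1}\Big]\le\alpha_1.
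\]
The theorem follows from \eqref{eq:split}.\qed

\subsection{Proof of Proposition~\ref{prop:audits}}\label{sec:pf-audits}

Let $W_t:=1+\eta w_t$. The audit probability at time $t$ is $q:=1/W_{t-1}$. By concavity of the logarithm, a rejection changes $\log W$ by
\[
\log(1+\eta\alpha_1q)\ge q\log(1+\eta\alpha_1),
\]
and a failed audit changes it by
\[
\log(1-\eta(1-q))\ge(1-q)\log(1-\eta).
\]
Given $\cF_{t-1}$ and $S_t=1$, a failed audit has probability at most $vq$. The conditional mean of the change is therefore at least
\[
(1-vq)\,q\log(1+\eta\alpha_1)+vq(1-q)\log(1-\eta)\ \ge\ q(1-vq)g\ \ge\ q(1-v)g,
\]
where we used $1-q\le1-vq$ and $\log(1-\eta)<0$. Nothing changes when $S_t=0$. Summing over $t$ gives
\[
(1-v)g\,\E\Big[\sum_{t\le T}S_tA_t\Big]\le\E[\log W_T]\le\log(1+\eta\alpha_1T),
\]
as claimed.\qed

\subsection{Proofs of Theorem~\ref{thm:capped} and Corollary~\ref{cor:lord}}\label{sec:pf-capped}

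\emph{Part (a).} Let $\xi_i:=Y_i(1-A_i-A_ib_i)$, so that $V_t-\widehat V_t=\sum_{i\le t}\xi_i$. Given $\cF_{i-1}$, $S_i$ and $E_i$, the variable $\xi_i$ has mean zero and variance $Y_ib_i$. This variance is also the conditional mean of $Y_i(1-A_i)(1+b_i)$. Put $c_i:=R_{i-1}\vee1$. Then $L_t:=\sum_{i\le t}\xi_i/c_i$ is a martingale, and
\[
\E[L_t^2]=\E\Big[\sum_{i\le t}\frac{Y_i(1-A_i)(1+b_i)}{c_i^2}\Big].
\]
Each nonzero term belongs to a discovery, so these terms have distinct values of $r=R_{i-1}$. Each also has $b_i>0$. This forces $r\ge1$ and $\bar b(r)\ge1$, and hence $1+b_i\le2\bar b(r)$. It follows that
\[
\E[L_t^2]\le\sum_{r\ge1}\frac{2\bar b(r)}{r^2}\le\frac{\varepsilon^2}{16}.
\]
Doob's inequality gives $\E[\sup_t|L_t|]\le\varepsilon/2$. Since $(c_i)$ is nondecreasing, summation by parts gives
\[
|V_t-\widehat V_t|=\Big|c_tL_t-\sum_{i<t}(c_{i+1}-c_i)L_i\Big|\le2(R_t\vee1)\sup_i|L_i|.
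\]
Combining this with \eqref{eq:budget} and \eqref{eq:split} proves (a).

\emph{Part (b).} On the stated event there is $v<\alpha_1$ with $\sum_{i\le t}Y_i\le v|\cS_t|$ for all large $t$. The number of failed audits is $|\cS_t|-R_t$, so $\sum_{i\le t}Y_i=V_t+|\cS_t|-R_t$. Consequently, for large $t$,
\[
R_t\ge(1-v)|\cS_t|\qquad\text{and}\qquad V_t\le R_t-(1-v)|\cS_t|\le vR_t.
\]
The martingale $(L_t)$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma then gives $V_t-\widehat V_t=o(R_t)$. By \eqref{eq:budget}, $w_t\ge(\alpha_1-v-o(1))R_t$.

By \eqref{eq:gamma}, $\bar b(r)=r(\log r)^{-1+o(1)}=o(r)$. Hence $b_t=\bar b(R_{t-1})$ for all large $t$, and the $j$th nomination is audited with conditional probability $O(j^{-1}\log^2j)$. Fact~\ref{fact:bc} now proves (b).

\emph{The corollary.} Apply Fact~\ref{fact:bc} along the null indices, first to $\ind{P_i\le a_i}$ and then to $a_i\ind{P_i>\lambda}/(1-\lambda)$. Their conditional means are at most $a_i$ and at least $a_i$, respectively. With \eqref{eq:saffron}, this gives $|\cS_t\cap\cH_0|\le(\alpha_0+o(1))|\cS_t|$ on $\{|\cS_t|\to\infty\}$. By \eqref{eq:summable}, almost surely only finitely many non-null indices have $\bar Y_i=1$. So part (b) applies.\qed

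\subsection{Proof of Theorem~\ref{thm:free}}\label{sec:pf-free}

We extract a single test from the given procedure and use it as the screen. By a \emph{test} we mean a possibly randomized rule for one stream with bounded sample size. For a test $\phi$ under $\Q$, let $c_\phi$ be its mean sample size. Let $p_\phi$ and $u_\phi$ be its probabilities of a true and of a false discovery. Put $e_\phi:=(1-\alpha)u_\phi-\alpha p_\phi$.

First fix a test $\psi$ with $e_\psi<0$. The test that rejects when $M^n\ge x$ will do. Indeed $u_\psi\le1/x$, and by \eqref{eq:growth}, $p_\psi\to\Pi(\Theta_0^c)\ge p$ as $n\to\infty$ for each $x$.

Let $\zeta>0$ be small, and take an integer $n\ge(c+\zeta)/\zeta$. Run the given procedure, and record a truncated version of each experiment: its sample size is $N_t\wedge n$, and it rejects if the procedure rejects and $N_t\le n$. Given the seed and the earlier parameters and streams, this is a test with at most $n$ samples. The triples $(c_\phi,p_\phi,u_\phi)$ of such tests form a convex set. So the average of the first $T$ conditional triples is the triple of some test.

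Consider the following three events.
\begin{enumerate}
\item The empirical triple of the truncated experiments is within $\zeta$ of that average in each coordinate.
\item The procedure uses at most $(c+\zeta)T$ samples and makes at least $(p-\zeta)T$ true discoveries.
\item $\FDP(\cR_T)\le\alpha+\zeta$.
\end{enumerate}
The first has probability tending to one, by Chebyshev's inequality for bounded martingale differences. So does the second, by assumption. The third has probability at least $\zeta/(\alpha+\zeta)$, by Markov's inequality. For large $T$, some outcome lies in all three. On it, truncation removes at most $(c+\zeta)T/n\le\zeta T$ discoveries. We obtain a test $\phi$ with
\[
c_\phi\le c+2\zeta,\qquad p_\phi\ge p-3\zeta,\qquad e_\phi\le3\zeta.
\]
Let $\chi$ run $\psi$ with probability $4\zeta/|e_\psi|$ and $\phi$ otherwise. For small $\zeta$ we have $e_\chi<0$, $c_\chi\le c+\delta$ and $p_\chi\ge p-\delta$.

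Since $e_\chi<0$, we can choose $\alpha_1$ with $u_\chi/(u_\chi+p_\chi)<\alpha_1<\alpha$. Set $\alpha_2=\varepsilon=(\alpha-\alpha_1)/2$ and $\tau_t=\lceil\log^2(t+1)\rceil$. Run capped a-LOND, screening each stream independently with $\chi$. This procedure is robust by Theorem~\ref{thm:capped}(a).

We have $\log h^{-1}(1/(\alpha_2\gamma_t))=O(\log t)=o(\tau_t)$. By \eqref{eq:growth} and dominated convergence, $\Q(t\notin\cH_0,\ \bar Y_t=1)\to0$. The strong law for independent bounded variables gives
\[
\frac{|\cS_T|}{T}\to u_\chi+p_\chi,\qquad\limsup_T\frac1T\sum_{t\le T}\bar Y_t\le u_\chi.
\]
By Theorem~\ref{thm:capped}(b), there are almost surely $O(\log^3T)$ audits. They add $O(\log^5T)$ samples and remove $O(\log^3T)$ nominations. The procedure therefore has cost $c_\chi$ and yield $p_\chi$.\qed

\subsection{Proof of Theorem~\ref{thm:rates}: upper bounds}\label{sec:pf-upper}

\emph{A common construction.} Fix $\alpha_1,\alpha_2>0$ with sum $\alpha$, and $\delta>0$ with $\pi(1-3\delta)\ge p$. Let $M_t^n:=\prod_{j\le n}(df_1/df_0)(X_t^j)$ and $\sigma_t(x):=\min\{n:\log M_t^n\ge x\}$. An audit succeeds if $\log M_t^n$ reaches
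\[
x_t:=\log h^{-1}(1/\alpha_t^*)\le\bar x_t:=\log h^{-1}(1/(\alpha_2\gamma_t))=O(\log(t+1))
\]
by the deadline. Let $\tau_t$ be the first $n$ with $M_t^n\le\delta$, or $t+n_1$ if that is earlier. The audit is settled by the first $\ell_t:=\sigma_t(x_t)\wedge\tau_t$ samples of the stream. By Fact~\ref{fact:renewal}, $\tau_t$ has bounded mean under $f_0$, and $\sigma_t(x)$ has mean $O(1+x)$ under $f_1$. So the mean of $\ell_t$, given the earlier streams and the coins, is $O(1+x_t)$.

Under $f_1$, Ville's inequality for $1/M_t^n$ shows that $M_t^n$ ever falls to $\delta$ with probability at most $\delta$. By Markov's inequality, we can choose $n_1$ so that $\sigma_t(\bar x_t)>t+n_1$ also has probability at most $\delta$ under $f_1$, for every $t$. Thus $E_t<1/(\alpha_2\gamma_t)$ has probability at most $2\delta$ under $f_1$.

The screen is a deterministic test on $n_0$ samples with both error probabilities at most $\delta$. We apply it on a fixed set of indices of density $s\ge p/(\pi(1-3\delta))$, and put $S_t=0$ elsewhere. At screened indices, the events $\{Z_t=1,S_t=1,\bar Y_t=0\}$ are independent and have probability at least $\pi(1-3\delta)$. Each produces a true discovery, whether or not there is an audit. So both procedures below have yield $p$.

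By Hoeffding's inequality, $\Q(R_{t-1}<pt/2)$ decays exponentially in $t$. The times with $R_{t-1}<pt/2$ therefore contribute $O(1)$ to $\E_\Q[\sum_t\ell_t]$. At all other times $t\le T$, \eqref{eq:gamma} gives $x_t\le y_T$ for a deterministic $y_T=(1+o(1))\log\log T$.

\emph{Part (b).} Screen every index, and take $\delta$ so small that $v:=2\delta/(\pi(1-\delta))<\alpha_1$. Given the past, $S_t=1$ has probability at least $\pi(1-\delta)$, and $Y_t=1$ has probability at most $2\delta$. Run a-LOND with $\eta$ as in Proposition~\ref{prop:audits}. Since $A_t$ is independent of stream $t$, that proposition gives $\sum_{t\le T}\E_\Q[A_t]=O(\log T)$. Finally $(N_t-n_0)_+\le A_t\ell_t$, so
\[
\E_\Q\Big[\sum_{t\le T}(N_t-n_0)_+\Big]\le O(1+y_T)\sum_{t\le T}\E_\Q[A_t]+O(1)=O(\log T\log\log T).
\]

\emph{Part (a).} Take $s=p/(\pi(1-3\delta))$, and let $D_t$ count the unaudited discoveries. In place of the coin, skip the audit of a nomination exactly when $D_{t-1}+1\le\alpha_1(R_{t-1}+1)$. Induction on $t$ gives
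\[
\alpha_1R_t-1<D_t\le\alpha_1R_t.
\]
Since $V_t\le D_t$, this deterministic procedure is robust by \eqref{eq:split}. Its number of audits is
\[
|\cS_T|-D_T\le\big(s(\pi+\delta)-\alpha_1p+o_P(1)\big)T.
\]
The screen, the audits of null streams and the times with $R_{t-1}<pt/2$ use $O_P(T)$ samples in total. The other audits use at most
\[
(|\cS_T|-D_T)\frac{y_T}{I}+\sum_{t\le T:\,Z_t=1}\Big|\sigma_t(y_T)-\frac{y_T}{I}\Big|
\]
samples, and the last sum has mean $o(Ty_T)$ by Fact~\ref{fact:renewal}. So every $c>(s(\pi+\delta)-\alpha_1p)/I$ is attainable. This bound tends to $(1-\alpha)p/I$ as $\delta\downarrow0$ and $\alpha_1\uparrow\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:rates}: lower bounds}\label{sec:pf-lower}

We divide time into order $\log T$ geometric blocks and corrupt one block chosen at random. A given stream is then corrupted with probability of order $1/\log T$. On so rare an event, a null stream can imitate $f_1$ for about $I^{-1}\log\log T$ samples while its marginal law stays exactly null.

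Fix $0<\kappa<\kappa'<1$ and an integer $K\ge2$, and let $m\to\infty$. Define
\[
t_k:=K^k,\qquad T:=t_{2m},\qquad d:=\lfloor\kappa I^{-1}\log m\rfloor,\qquad\Lambda:=m^{\kappa'}.
\]
The blocks are $\cB_k:=\{t_{k-1}+1,\dots,t_k\}$ for $m<k\le2m$. Let $F_z$ be the law of an i.i.d.\ stream from $f_z$, and let $M_t^n$ again be the likelihood ratio. By the law of large numbers,
\begin{equation}\label{eq:lr}
F_1(M^d>\Lambda)\to0.
\end{equation}

\begin{lemma}\label{lem:mix}
For each block $k$, let $\Prob_k$ be a joint law of labels $Z'\in\{0,1\}^T$ and streams $X'_1,\dots,X'_T$, under which the labels are i.i.d.\ Bernoulli$(\pi)$. Suppose that, given $Z'$, each stream with $Z'_t=0$ has law $F_0$ if $t\notin\cB_k$, and a law at most $(1+\Lambda)F_0$ if $t\in\cB_k$. Run a robust procedure on $X'$ with an independent seed, and take $\cH_0=\{t:Z'_t=0\}$. Then
\[
\frac1m\sum_{k=m+1}^{2m}\E_k[\FDP(\cR_T)]\le\alpha\Big(1+\frac\Lambda m\Big)=\alpha+o(1).
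\]
\end{lemma}

\begin{proof}
Fix $z\in\{0,1\}^T$. For $t\in\cB_k$ with $z_t=0$, let $\nu_t$ be the law of $X'_t$ under $\Prob_k(\cdot\mid Z'=z)$. Let $\Prob_*$ make the streams independent, giving each such stream the probability law $((1+\Lambda)F_0-\nu_t)/\Lambda$ and every other stream the law $F_0$. Consider the mixture
\[
\frac{1}{m+\Lambda}\Big(\sum_k\Prob_k(\cdot\mid Z'=z)+\Lambda\Prob_*\Big).
\]
Under it, every stream with $z_t=0$ has law exactly $F_0$. By robustness, the FDR under the mixture is at most $\alpha$. Drop the nonnegative contribution of $\Prob_*$, and average over $z$.
\end{proof}

\emph{Step 1: construction of $\Prob_k$.} Draw $(Z_t,X_t)_{t\le T}$ from $\Q$, and let $N_t$ denote the sample sizes of the procedure on $X$. For $t\in\cB_k$, define the event
\[
G_t:=\begin{cases}\{Z_t=1,\ M_t^d\le\Lambda,\ N_t\le d\}&\text{for part (a)},\\ \{Z_t=1,\ M_t^d\le\Lambda\}&\text{for part (b)}.\end{cases}
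\]
In part (a) the procedure is deterministic. So in both parts, $G_t$ is determined by $Z_t$, the earlier streams, and the first $d$ samples of $X_t$. Let $\rho_t\le\pi$ be its conditional probability given the earlier streams. Construct $(Z',X')$ as follows.
\begin{itemize}
\item For $t\le t_{k-1}$, set $(Z'_t,X'_t)=(Z_t,X_t)$.
\item For $t\in\cB_k$ there are three cases.
\begin{itemize}
\item On $G_t$, set $Z'_t=0$, keep the first $d$ samples of $X_t$, and replace the rest by fresh samples from $f_0$.
\item If $Z_t=0$, keep the stream, and use a fresh coin to set $Z'_t=1$ with probability $\rho_t/(1-\pi)$ and $Z'_t=0$ otherwise.
\item In the remaining case, keep the label and the stream.
\end{itemize}
\item For $t>t_k$, draw $Z'_t\sim\text{Bernoulli}(\pi)$ and $X'_t\sim F_0$, independently of each other and of everything else.
\end{itemize}
The coin is well defined, because $\omega>0$ implies $\pi<1-\pi$. The construction does not use the seed of the procedure.

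\emph{Step 2: Lemma~\ref{lem:mix} applies.} Let $\cG_t$ be generated by all variables in the construction with index at most $t$. For $t\in\cB_k$,
\[
\Prob_k(Z'_t=0\mid\cG_{t-1})=\rho_t+(1-\pi-\rho_t)=1-\pi,
\]
and this probability is also $1-\pi$ for every other $t$. Hence the labels are i.i.d., and $(Z'_j)_{j>t}$ is independent of $\cG_t$. It thus suffices to check the condition on $X'_t$ given $\cG_{t-1}$ and $Z'_t=0$. Outside $\cB_k$, this conditional law is $F_0$. Inside $\cB_k$, its density with respect to $F_0$ is at most
\[
\frac{(1-\pi-\rho_t)+\pi M^d\ind{M^d\le\Lambda}}{1-\pi}\le1+\Lambda.
\]

\emph{Step 3: the FDP under $\Prob_k$.} Run the procedure on $X$ and on $X'$ with the same seed. Let $O_k:=|\{t\in\cB_k:N_t>d\}|$ count the long experiments in the run on $X$. In part (a), the two runs always agree up to time $t_k$, since only unread samples have been replaced. In part (b), they agree up to time $t_k$ on the event $\{O_k=0\}$.

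Let $J_k$ be the number of discoveries $t\le t_k$ with $Z_t=1$ in the run on $X$. Let $J'_k$ be the number of these that lie in $\cB_k$ and satisfy $G_t$. Condition on $Z$, $X$, $X'$ and the seed. This fixes both runs, and it is independent of the relabeling coins and of $(Z'_t)_{t>t_k}$.

Suppose that the runs agree up to time $t_k$. The discoveries counted by $J'_k$ are false under $Z'$. Each discovery on $X'$ that is not counted by $J_k$ has $Z_t=0$ or $t>t_k$. It is false with conditional probability at least $1-\pi/(1-\pi)=\omega$. When $J_k>0$, the conditional mean of $\FDP(\cR_T)$ is therefore at least $\min\{\omega,J'_k/J_k\}$.

Below, $o_P(1)$ is uniform in $k$ as $m\to\infty$. The yield assumption gives $J_k\ge(p-o_P(1))t_k$. By \eqref{eq:lr},
\[
J_k-J'_k\le t_{k-1}+O_k+|\{t\in\cB_k:Z_t=1,\ M_t^d>\Lambda\}|\le\big(K^{-1}+o_P(1)\big)t_k+O_k.
\]
So, whenever the runs agree, the conditional mean of the FDP is at least
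\begin{equation}\label{eq:key}
\min\Big\{\omega,\ 1-\frac{K^{-1}+O_k/t_k}{p}\Big\}-o_P(1).
\end{equation}

\emph{Step 4: part (a).} Suppose that the cost bound holds with constant $c$. With probability tending to one,
\[
\frac{O_k}{t_k}\le\frac{c\log\log t_k}{d}=\frac{cI}{\kappa}+o(1).
\]
Lemma~\ref{lem:mix} and \eqref{eq:key} give $\alpha\ge\min\{\omega,\,1-(K^{-1}+cI/\kappa)/p\}$. Since $\omega>\alpha$, it follows that $K^{-1}+cI/\kappa\ge(1-\alpha)p$. Letting $K\to\infty$ and $\kappa\uparrow1$ yields $c\ge(1-\alpha)p/I$.

\emph{Step 5: part (b).} Choose $K$ with $1-1/(Kp)\ge\omega$. By \eqref{eq:key}, $\E_k[\FDP(\cR_T)]\ge\omega\,\Q(O_k=0)-o(1)$. Lemma~\ref{lem:mix} then gives
\[
\sum_{k=m+1}^{2m}\Q(O_k>0)\ge\Big(1-\frac\alpha\omega-o(1)\Big)m.
\]
A block with $O_k>0$ contributes at least $d-n_0$ to $\sum_t(N_t-n_0)_+$. The mean of this sum at $T=K^{2m}$ is thus $\Omega(m\log m)$. Since the sum is nondecreasing in $T$, it is $\Omega(\log T\log\log T)$ along all $T$.\qed

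\section{Conclusion}

When experiments can be prolonged, online FDR control need not trade long-run power for robustness to dependence. Random audits make LORD, SAFFRON or any other screen valid under arbitrary dependence. For simple hypotheses their total cost is of optimal order, and it is exponentially smaller than the cost of any deterministic procedure.

Three questions remain. We have not determined the leading constant in Theorem~\ref{thm:rates}(b). For control of $\E[\sup_t\FDP(\cR_t)]$, our upper bound is polylogarithmic but does not match the lower bound, and the constant in the cap is conservative. Finally, our results are theoretical, and the choice of $\alpha_1$, $\eta$ and the deadlines for short streams calls for empirical study.

\begin{thebibliography}{99}
\bibitem{Dawid} A.~P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. \emph{Statist. Probab. Lett.}, 81, 2011.
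\bibitem{Dodge} H.~F. Dodge. A sampling inspection plan for continuous production. \emph{Ann. Math. Statist.}, 14, 1943.
\bibitem{FXR} L. Fischer, Z. Xu and A. Ramdas. An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683, 2024.
\bibitem{FS} D.~P. Foster and R.~A. Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B}, 70, 2008.
\bibitem{Freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1, 1973.
\bibitem{Gut} A. Gut. \emph{Stopped Random Walks}, second edition. Springer, 2009.
\bibitem{JM} A. Javanmard and A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. \emph{Ann. Statist.}, 46, 2018.
\bibitem{Kang} D. Kang, E. Gan, P. Bailis, T. Hashimoto and M. Zaharia. Approximate selection with guarantees using proxies. \emph{Proc. VLDB Endow.}, 13, 2020.
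\bibitem{SCORE} Q. Kuang, B. Gang and Y. Xia. SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386, 2026.
\bibitem{LS} G.~J. Lieberman and H. Solomon. Multi-level continuous sampling plans. \emph{Ann. Math. Statist.}, 26, 1955.
\bibitem{Lu} L. Lu, Y. Huo, H. Ren, Z. Wang and C. Zou. Feedback-enhanced online multiple testing with applications to conformal selection. arXiv:2509.03297, 2025.
\bibitem{RYWJ} A. Ramdas, F. Yang, M.~J. Wainwright and M.~I. Jordan. Online control of the false discovery rate with decaying memory. \emph{NeurIPS}, 2017.
\bibitem{SAFFRON} A. Ramdas, T. Zrnic, M.~J. Wainwright and M.~I. Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. \emph{ICML}, 2018.
\bibitem{Carefree} Y. Tavyrikov, J.~J. Goeman and R. de Heide. Carefree multiple testing with e-processes. arXiv preprint, 2025.
\bibitem{WW} A. Wald and J. Wolfowitz. Sampling inspection plans for continuous production which insure a prescribed limit on the outgoing quality. \emph{Ann. Math. Statist.}, 16, 1945.
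\bibitem{WR} A. Weinstein and A. Ramdas. Online control of the false coverage rate and false sign rate. \emph{ICML}, 2020.
\bibitem{XFR} Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.
\bibitem{XR} Z. Xu and A. Ramdas. Online multiple testing with e-values. \emph{AISTATS}, 2024. arXiv:2311.06412.
\bibitem{Active} Z. Xu, C. Wang, L. Wasserman, K. Roeder and A. Ramdas. Active multiple testing with proxy p-values and e-values. arXiv:2502.05715, 2025.
\bibitem{eGAI} Y. Zhang, Z. Wei, H. Ren and C. Zou. e-GAI: e-value-based generalized $\alpha$-investing for online false discovery rate control. \emph{ICML}, 2025.
\bibitem{ZRJ} T. Zrnic, A. Ramdas and M.~I. Jordan. Asynchronous online testing of multiple hypotheses. \emph{J. Mach. Learn. Res.}, 22, 2021.
\end{thebibliography}

\appendix
\section{Lower bounds with correct marginals}\label{sec:marginals}

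Section~\ref{sec:pf-lower} uses the freedom to choose the laws of the non-null streams. For uniform control of the FDP, dependence alone forces lower bounds of the same order.

\begin{proposition}
In the setting of Theorem~\ref{thm:rates}, suppose that $I_0:=\mathrm{KL}(f_0\|f_1)<\infty$. Replace robustness by the requirement that $\E[\sup_t\FDP(\cR_t)]\le\alpha$ whenever every null stream has law $F_0$ and every other stream has law $F_1$. Then the lower bound in (b) still holds, and the infimum in (a) is positive.
\end{proposition}

\begin{proof}
We modify Section~\ref{sec:pf-lower}. Define $d$ with $I\vee I_0$ in place of $I$, so that \eqref{eq:lr} holds and also $F_0(M^d<1/\Lambda)\to0$. Let $G'_t:=\{Z_t=0,\ M_t^d\ge1/\Lambda\}$, intersected with $\{N_t\le d\}$ in part (a). Let $\rho'_t$ be its conditional probability given the earlier streams. Fix a small $\zeta>0$ with $\omega':=1-\pi/(1-\pi-\zeta)>\alpha$, and call $t\in\cB_k$ \emph{active} if $\rho'_t\ge1-\pi-\zeta$.

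At an active $t$, change the label to $0$ on $G_t$, and change it to $1$ with probability $\rho_t/\rho'_t$ on $G'_t$. Whenever a label changes, redraw the samples after the first $d$ from $f_{Z'_t}$. Leave all other labels and streams as they are, including those after $t_k$.

The two changes have the same conditional probability, so the new labels are i.i.d.\ Bernoulli$(\pi)$. As in Step 2, the law of $X'_t$ given $Z'$ equals $F_{Z'_t}$ outside $\cB_k$, and is at most $(1+\Lambda/\pi)F_{Z'_t}$ inside it. Apply the mixture of Lemma~\ref{lem:mix} to the streams of both labels, with $\Lambda/\pi$ in place of $\Lambda$. This makes every marginal law correct, and gives
\[
\frac1m\sum_k\E_k[\FDP(\cR_{t_k})]\le\alpha+o(1).
\]

It remains to count the inactive indices. By Chebyshev's inequality for martingale differences,
\[
\zeta\,|\{t\in\cB_k\text{ inactive}\}|\le\sum_{t\in\cB_k}(1-\pi-\rho'_t)=|\{t\in\cB_k:Z_t=0,\ G'_t\text{ fails}\}|+o_P(t_k)\le O_k+o_P(t_k).
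\]
Now repeat Step 3 at time $t_k$, conditioning on $Z$, $X$ and the seed, and counting only active indices in $J'_k$. It gives \eqref{eq:key} with $\omega'$ in place of $\omega$ and $(1+1/\zeta)O_k$ in place of $O_k$. Steps 4 and 5 then give the two claims.
\end{proof}

\end{document}
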